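\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\la}{\lambda}
\newcommand{\tO}{\widetilde O}
\newcommand{\pl}{\mathrm{polylog}(n)}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}

\title{Adversarial online learning with the Gaussian kernel\\ in nearly logarithmic time per round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online regression with the Gaussian kernel on $n$ arbitrary bounded observations in a fixed dimension $d$. Jézéquel, Gaillard and Rudi recovered the log-determinant regret bound of the exact kernel forecaster, up to a factor $3/2$, with $O((\log n)^{2d})$ operations per round.

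We prove two results. 1) The exponent $2d$ can be replaced by $1$. A deterministic forecaster with polylogarithmic memory recovers the same bound up to a factor $1+o(1)$ in amortized time $(\log n)^{1+o(1)}$ per round, for every fixed $d$. When $d\ge2$, this is less than the time needed to write down one Taylor feature vector. 2) With polylogarithmic memory, even a regret of $\sqrt n$ requires amortized time $(\log n)^{d/(d+1)-o(1)}$. Hence $1$ is the smallest exponent valid in all dimensions. The main tool is an adaptive change of geometry under which each observation interacts with only $(\log\log n)^{O(1)}$ coordinates of the forecaster's state.
\end{abstract}

\section{Introduction}

On a long stream of low-dimensional data, kernel methods predict very accurately, and the obstacle to using them is the time spent on each observation. The usual remedy replaces the kernel by finitely many features. The number of features grows exponentially with the input dimension, and every round touches all of them. This paper shows that, for the Gaussian kernel, touching all of them is unnecessary, even when the data are adversarial.

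The protocol has $n$ rounds. In round $t$ the forecaster sees $x_t\in\R^d$, announces $\hat y_t\in\R$, and then sees $y_t$. We assume only that $\|x_t\|\le R$ and $|y_t|\le B$. Performance is measured by the regret
\[
R_n(f):=\sum_{t=1}^n(y_t-\hat y_t)^2-\sum_{t=1}^n\big(y_t-f(x_t)\big)^2
\]
against the functions $f$ of the reproducing kernel Hilbert space $\cH$ of $k(x,x')=\exp(-\|x-x'\|^2/(2\sigma^2))$.

\paragraph{Previous work}
The forecaster of Azoury, Warmuth and Vovk \cite{AW,Vovk} has a kernel version \cite{GKV,JGR}, called Kernel-AWV. For $\la>0$ and $K_{nn}=(k(x_s,x_t))_{s,t\le n}$, it satisfies
\begin{equation}\label{eq:target}
R_n(f)\le\la\|f\|^2+c\,B^2\log\det\Big(I+\frac{K_{nn}}\la\Big)\qquad\text{for all }f\in\cH
\end{equation}
with $c=1$, at a cost $O(n^2)$ per round. See \cite{BHW} on the near-optimality of this bound. Sketched Newton methods \cite{CLVa,CLVb} are faster but have a larger regret. The projected forecaster PKAWV of Jézéquel, Gaillard and Rudi \cite[Theorem 4]{JGR} uses Taylor features and obtains \eqref{eq:target} with $c=3/2$ in $O((\log n)^{2d})$ space and time per round. This is the theorem that we improve.

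Later work selects the features by approximate linear dependence \cite{LL} or extends subspace methods to dynamic regret \cite{RK}. In both cases a second-order update remains quadratic in the number of features. Janz, Akhavan and Tsybakov \cite{JAT} show that, for constant $\la\ge1$, the worst-case log-determinant has order $(\log n)^{d+1}/(\log\log n)^d$ and the worst-case effective dimension $\tr(K_{nn}(K_{nn}+\la I)^{-1})$ has order $(\log n/\log\log n)^d$. Reducing the number of features to the effective dimension therefore leaves the exponent $2d$ unchanged, and a method linear in the effective dimension would have exponent $d$. We know of no earlier forecaster that achieves \eqref{eq:target} with an exponent independent of $d$.

\paragraph{Contributions and outline of the paper}
After the preliminaries of Section~\ref{sec:background}, Section~\ref{sec:local} introduces a localized forecaster, LKAWV. Theorem~\ref{thm:main} shows that it achieves \eqref{eq:target} with $c=1+o(1)$ on every sequence, in amortized time $\log n\,(\log\log n)^{O(1)}$. In Section~\ref{sec:lower}, Theorem~\ref{thm:lower} shows that no forecaster with polylogarithmic memory can bring the exponent below $d/(d+1)$. Table~\ref{tab} compares these bounds with the earlier ones.

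The gain in time has a price. Our time bound is amortized, whereas that of PKAWV holds in each round. Our memory is polylogarithmic, but with an exponent larger than $2d$. The hidden constants and the power of $\log\log n$ depend on $d$ and are large. The result concerns asymptotic complexity, and we report no experiments.

\begin{table}[h]
\centering
\begin{tabular}{lccc}\toprule
Algorithm & $c$ in \eqref{eq:target} & Time per round & Space\\\midrule
Kernel-AWV \cite{GKV,JGR} & $1$ & $n^2$ & $n^2$\\
PKAWV \cite{JGR} & $3/2$ & $(\log n)^{2d}$ & $(\log n)^{2d}$\\
LKAWV (Theorem~\ref{thm:main}) & $1+o(1)$ & $(\log n)^{1+o(1)}$ & $\pl$\\\midrule
Any with regret $\le\sqrt n$ (Theorem~\ref{thm:lower}) & & $\ge(\log n)^{\frac d{d+1}-o(1)}$ & $\pl$\\\bottomrule
\end{tabular}
\caption{The Gaussian kernel in fixed dimension $d$. Times in the last two rows are amortized.}
\label{tab}
\end{table}

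\paragraph{Notations}
The quantities $d,R,\sigma$ are fixed and $n$ is large. Constants, including those in exponents, may depend on $d$ and $R/\sigma$. We write $\pl$ for $(\log n)^{O(1)}$, and $\tO(\cdot)$ hides factors $(\log\log n)^{O(1)}$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $^*$ the conjugate transpose. For real unit vectors, $\angle(u,u')=\arccos|u^\top u'|$, which satisfies the triangle inequality. Time and space are counted on a random access machine with words of $\Theta(\log n)$ bits and the usual integer operations. Real inputs are accessed through their leading binary digits.

\section{Background}\label{sec:background}

By rescaling, we take $\sigma=B=1$ in all constructions and proofs. We assume $1/n\le\la\le n$.

\paragraph{Symmetric tensors.}
Let $\Sym^j$ be the span of the tensors $\xi^{\otimes j}$, $\xi\in\C^{d+1}$. Its dimension is $N_j=\binom{j+d}d$. We use the orthonormal basis in which $\xi^{\otimes j}$ has coordinates $\sqrt{j!/\alpha!}\,\xi^\alpha$, $|\alpha|=j$. If $\zeta$ is uniform on the unit sphere of $\C^{d+1}$, then (see, e.g., \cite{Harrow})
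\begin{equation}\label{eq:schur}
\E\big[\zeta^{\otimes j}(\zeta^{\otimes j})^*\big]=I/N_j\quad\text{on }\Sym^j.
\end{equation}

\paragraph{Parameters.}
Put $\ell=\lceil(\log\log n)^2\rceil$, so that any fixed power of $\log n$ is below $2^\ell$ for large $n$. Define
\begin{gather*}
\eta=1/\ell,\qquad\rho=\ell^{-2},\qquad\varepsilon=e^{-\ell^2/2},\qquad r=\ell^6,\qquad J=3r,\qquad m=\ell^8,\qquad m'=m+J,\\
D=\lceil\log n\rceil^2,\qquad M=mD,\qquad M'=m'D,\qquad N=N_M,\qquad N'=N_{M'},\\
\nu=N'/N_D,\qquad\beta=5Jm'\nu,\qquad\delta=(N')^{-3},\qquad\Gamma=n^{3\ell}.
\end{gather*}
For large $n$ we have $N'=\pl$, $N'/N\le(m'/m)^d\le1+\eta$, and $\cos^r\rho\le e^{-r\rho^2/2}=\varepsilon$. Since $\nu\le(m')^d$, we also have $\beta=\tO(1)$.

\paragraph{Polynomial features and AWV.}
We encode $x_t$ by
\[
a_t=\sqrt{1+\eta}\;e^{-\|x_t\|^2/2},\qquad\xi_t=a_t^{1/M}\big(1,x_t/\sqrt M\big),\qquad\phi_t=\xi_t^{\otimes M}\in\R^N.
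\]
Note that $e^{-R^2}\le\|\phi_t\|^2\le2$. Let
\[
A_t=\la I+\sum_{s\le t}\phi_s\phi_s^\top,\qquad b_t=\sum_{s\le t}y_s\phi_s,\qquad F_t=\min_w\Big\{\la\|w\|^2+\sum_{s\le t}(y_s-w^\top\phi_s)^2\Big\}.
\]
The minimum is attained at $A_t^{-1}b_t$, and the AWV prediction is $\phi_t^\top A_t^{-1}b_{t-1}$. The next proposition, proved in Appendix~\ref{app:background}, shows that it suffices to compete with $F_n$.

\begin{proposition}\label{prop:poly}
For large $n$ and all $f\in\cH$,
\[
F_n\le\sum_{t=1}^n(y_t-f(x_t))^2+\la\|f\|^2+\frac1n
\qquad\text{and}\qquad
\log\det\frac{A_n}\la\le(1+\eta)\log\det\Big(I+\frac{K_{nn}}\la\Big).
\]
\end{proposition}

\section{Online Kernel Regression with localization}\label{sec:local}

Our main result concerns the forecaster LKAWV of Algorithm~\ref{alg}. It is deterministic, so the guarantee also covers adaptive adversaries.

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $R,\sigma>0$. Let $n\ge n_0(d,R/\sigma)$, $B>0$ and $\la\in[1/n,n]$ be given. For every sequence with $\|x_t\|\le R$ and $|y_t|\le B$, LKAWV satisfies
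\[
\forall f\in\cH,\qquad R_n(f)\le\la\|f\|^2+\Big(1+O\big((\log\log n)^{-2}\big)\Big)B^2\log\det\Big(I+\frac{K_{nn}}\la\Big).
\]
Its total running time is $n\log n\,(\log\log n)^{O(1)}$, and it uses $\pl$ words of memory.
\end{theorem}

The regret bound is proved in Appendix~\ref{app:main} and the complexity bounds in Appendix~\ref{app:impl}.

The idea is to freeze the ridge estimator during blocks of $\pl$ rounds. The frozen estimator is a Gaussian times a polynomial, so it can be tabulated and then evaluated in time $\tO(\log n)$. An adversary can exploit a frozen estimator, so each prediction needs a correction from the earlier rounds of its block. The natural correction uses the kernel $\phi_s^\top A^{-1}\phi_t$, where $A$ is the covariance at the start of the block. This kernel is dense. We replace it by a kernel that dominates it, is nearly sparse, and costs almost nothing more in regret.

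\subsection{Localized features}\label{sec:features}

We first represent the regularizer by fictitious complex data. Appendix~\ref{app:notation} constructs a measure $\mu_0$ with $\pl$ atoms on the unit sphere of $\C^{d+1}$, invariant under conjugation, such that
\begin{equation}\label{eq:mu0}
\int\xi^{\otimes j}(\xi^{\otimes j})^*\,d\mu_0=\frac{\la N}{N_j}I\qquad(j\le M').
\end{equation}
Call a pair $(\mu,G)$ \emph{admissible} if $\mu$ is $\mu_0$ plus finitely many positive atoms in $\R^{d+1}\setminus\{0\}$, $\int\|\xi\|^{2M}d\mu\le\la n^3$, and $G\succeq I$ is a real symmetric matrix on $\Sym^D$. The measure $\mu$ will summarize the past, and $G$ defines a geometry. For $\xi\ne0$ and $0\le j\le J$, put
\begin{align*}
q(\xi)&=\|G^{-1/2}\xi^{\otimes D}\|^2, & u(\xi)&=\frac{G^{-1/2}\xi^{\otimes D}}{q(\xi)^{1/2}},\\
C_j&=\int\frac{\xi^{\otimes(M+jD)}(\xi^{\otimes(M+jD)})^*}{q(\xi)^j}\,d\mu, & z_j(\xi)&=\frac{C_j^{-1/2}\xi^{\otimes(M+jD)}}{q(\xi)^{j/2}}.
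\end{align*}
Thus $u$ is a unit vector and $z_0(\xi_t)=C_0^{-1/2}\phi_t$. The matrix $C_0$ will approximate $A_t$. We define leverage scores, localized features and a load matrix by
\[
\kappa_j=\|z_j\|^2,\qquad\kappa=\kappa_J,\qquad\psi=u^{\otimes r}\otimes z_r,\qquad\Sigma=\int\kappa\,uu^*\,d\mu.
\]
The matrices $C_j$ and $\Sigma$ are real, because $\mu$ is invariant under conjugation. The kernel of $\psi$ is a reproducing kernel of slightly higher degree multiplied by a peaked function. This imitates the classical kernel of de la Vallée Poussin.

\begin{proposition}\label{prop:local}
Let $(\mu,G)$ be admissible, and let all points below be real and nonzero.
\begin{enumerate}[label=(\alph*),nosep]
\item We have $\kappa_0\le\|\psi\|^2\le\kappa$. For all points $\xi^{(i)}$ and reals $g_i$,
\[
\Big\|\sum_ig_iz_0(\xi^{(i)})\Big\|\le\Big\|\sum_ig_i\psi(\xi^{(i)})\Big\|.
\]
\item If $\angle(u(\xi),u(\xi'))\ge\rho$, then $|\psi(\xi)^\top\psi(\xi')|\le\varepsilon\sqrt{\kappa(\xi)\kappa(\xi')}$.
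\item Suppose $\|\Sigma\|\le3\beta$. For each real unit vector $c$, there is a real orthogonal projection $\Pi_c$ of rank at most $96\beta$ such that $\|(I-\Pi_c)\psi(\xi)\|^2\le\varepsilon\kappa(\xi)$ whenever $\angle(u(\xi),c)\le\pi/4$.
\end{enumerate}
\end{proposition}

So distant points hardly interact, and nearby points interact through $\tO(1)$ coordinates. These statements hold at all real points, including future inputs. The proofs for this subsection and the next two are in Appendix~\ref{app:local}.

\subsection{Learning the geometry}

Part (c) requires a geometry that spreads out the leverage. This is reminiscent of radial isotropic position \cite{Forster} and of balanced metrics \cite{Donaldson}. Here the leverage itself depends on $G$, and it is paid for in regret. One potential controls both effects:
\[
\Psi(\mu,G)=\log\det\Big(\frac{N'}{\la N}\,C_J\Big)-\beta\log\det G.
\]

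\begin{proposition}\label{prop:potential}
We have $\Psi(\mu_0,I)=0$. For every admissible pair, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $\Psi(\mu,G)\le\frac{N'}N\log\det(C_0/\la)\le3N'\log n$.
\item If a real unit vector $c$ satisfies $c^\top\Sigma c\ge\beta$, then replacing $G$ by $G^{1/2}(I+cc^\top)G^{1/2}$ increases $\Psi$ by at least $2$.
\item Let $h_i(s)=\max\{s/2,\min\{s,n^{3i+2}\}\}$. If $\Gamma<\|G\|\le n\Gamma$, then for some $0\le i<\ell$, replacing $G$ by $h_i(G)$ increases $\Psi$ by at least $2$.
\end{enumerate}
\end{proposition}

To \emph{balance} $G$, repeat the following step. If $\|G\|>2\Gamma$, apply (c) with the best $i$. Otherwise, if $\|\Sigma\|>2\beta$, apply (b). Otherwise stop. Both moves preserve $G\succeq I$. Move (b) at most doubles $G$, and move (c) does not increase it. Hence, starting from $G=I$, we always have $\|G\|=O(\Gamma)$. The purpose of move (c) is to keep the numerical precision at $\tO(\log n)$ bits. By (a), balancing stops, and the result satisfies $\|\Sigma\|\le3\beta$.

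\subsection{The forecaster}

For fixed $G$ we maintain a list of \emph{centers} of the form $u(\xi_s)$, placed at the leaves of a balanced binary tree. To \emph{search} for a vector $u$, give each node the weight $\sum_c(c^\top u)^{2r}$, summed over the centers below it. Then descend from the root, always to a heavier child. The search \emph{succeeds} if the center reached is within angle $3\rho$ of $u$. Otherwise, or if the list is empty, it fails and $u$ becomes a new center.

\begin{lemma}\label{lem:cover}
The list never contains more than $N'$ centers. In time $\pl$, one can compute sets of centers, called clusters, with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Each center belongs to at most $\ell+1$ clusters.
\item Each center has a home cluster, which contains all centers within angle $9\rho$ of it.
\item Each cluster $\cC$ lies within angle $9(2\ell+1)\rho$ of some center $c(\cC)$.
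\end{enumerate}
\end{lemma}

The clusters form a sparse cover in the sense of Awerbuch and Peleg \cite{AP}. We write $\Pi_\cC=\Pi_{c(\cC)}$.

Time is divided into \emph{epochs}, during which $(\mu,G)$ is fixed. We write $u_t,\psi_t,\kappa_t$ for the values of $u,\psi,\kappa$ at $\xi_t$ in the epoch of round $t$. On $\kappa$, the subscripts $s,t$ always refer to rounds. An epoch consists of \emph{ordinary} rounds, grouped into \emph{blocks}, followed by one \emph{closing} round. A block has at most $L$ rounds, where $L=\pl$ is chosen in Appendix~\ref{app:impl}. Ending an epoch according to accumulated leverage is a device from the bandit literature \cite{APS,BBKB}. The ordinary rounds of an epoch are summarized by one atom, chosen by a herding rule \cite{Welling}.

\begin{algorithm}[h]
\textbf{Initialization:} set $(\mu,G)=(\mu_0,I)$ and open an epoch after round $0$.\\[2pt]
\textbf{To open an epoch} after round $\tau$: balance $G$, empty the list of centers, set $\bar A=A_\tau$ and $\omega=0$, and open a block.\\[2pt]
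\textbf{To open a block} after round $\tau$: set $w=A_\tau^{-1}b_\tau$, compute the clusters and their projections, and set $v_\cC=0$ for each cluster $\cC$.\\[2pt]
\textbf{For} $t=1,\dots,n$: receive $x_t$ and compute $\kappa_t$.\\[2pt]
\hspace*{1em}\textbf{If} $\omega+\kappa_t\le\delta$ and $t<n$ (ordinary round):
\begin{itemize}[label=--,nosep,leftmargin=3em]
\item search for $u_t$ and let $c_t$ be the center found; on failure, add the center $c_t=u_t$ and open a block after round $t-1$
\item with $\cC$ the home cluster of $c_t$, put $S_t=v_\cC^\top\Pi_\cC\psi_t$ and predict
\begin{equation}\label{eq:pred}
\hat y_t=\frac{w^\top\phi_t+(1+\eta)S_t}{1+(1+\eta)^2\kappa_t}
\end{equation}
\item receive $y_t$, put $g_t=y_t-\hat y_t$, and add $g_t\Pi_{\cC'}\psi_t$ to $v_{\cC'}$ for every cluster $\cC'\ni c_t$
\item add $\kappa_t$ to $\omega$ and compute the score $\phi_t^\top\bar A^{-1}(C_0-\bar A)\bar A^{-1}\phi_t/\kappa_t$
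\item if the block now has $L$ rounds, open a new block.
\end{itemize}
\hspace*{1em}\textbf{Else} (closing round):
\begin{itemize}[label=--,nosep,leftmargin=3em]
\item predict $\hat y_t=\phi_t^\top A_t^{-1}b_{t-1}$ and receive $y_t$
\item add to $\mu$ an atom of weight $1$ at $\xi_t$
\item if the epoch had ordinary rounds, take one of least score, $s$, and add an atom of weight $\omega/\kappa_s$ at $\xi_s$
\item open a new epoch.
\end{itemize}
\caption{LKAWV}\label{alg}
\end{algorithm}

An ordinary round never forms $\phi_t$, $u_t$ or $\psi_t$. It needs only the values at $x_t$ of $\tO(1)$ polynomials known at the start of the block. These are obtained with the data structure of Kedlaya and Umans \cite{KU}.

\section{Lower bound on the time per round}\label{sec:lower}

We use the cell-probe model. All information carried between rounds is stored in $S$ cells of $O(\log n)$ bits. In round $t$ the forecaster has free access to $n$, $t$, the exact value of $x_t$, and an unlimited random string. Measurable computations are free, and only reads of cells are counted. A lower bound in this model applies to the machine of Theorem~\ref{thm:main}.

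\begin{theorem}\label{thm:lower}
Fix $d,R,\sigma$ and let $B=1$. There is a distribution on $\{\|x\|\le R\}$ with the following property. Consider a forecaster with $S=\pl$ cells. Suppose that $\E R_n(f)\le\sqrt n$ for every $\|f\|\le1$, when the inputs are independent with this distribution and $y_t=f(x_t)$. Then, for some such $f$, the expected total number of reads is
\[
\Omega\Big(n\Big(\frac{\log n}{\log\log n}\Big)^{d/(d+1)}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It follows the counting approach to polynomial evaluation over finite fields \cite{Miltersen,Larsen}, with a Remez inequality in place of exact interpolation.

Together, the two theorems place the optimal exponent of $\log n$ in $[d/(d+1),1]$. We leave open its exact value for each $d$, and whether our time bound can be met in every round or with memory $O((\log n)^{2d})$.

\begin{thebibliography}{99}\small
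\bibitem{AW} K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.
\bibitem{Vovk} V. Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.
\bibitem{GKV} A. Gammerman, Y. Kalnishkan and V. Vovk. On-line prediction with kernels and the complexity approximation principle. \emph{UAI}, 2004.
\bibitem{JGR} R. Jézéquel, P. Gaillard and A. Rudi. Efficient online learning with kernels for adversarial large scale problems. arXiv:1902.09917, 2019.
\bibitem{BHW} D. Baby, H. Hasson and Y. Wang. Dynamic regret for strongly adaptive methods and optimality of online KRR. arXiv:2111.11550, 2021.
\bibitem{CLVa} D. Calandriello, A. Lazaric and M. Valko. Second-order kernel online convex optimization with adaptive sketching. \emph{ICML}, 2017.
\bibitem{CLVb} D. Calandriello, A. Lazaric and M. Valko. Efficient second-order online kernel learning with adaptive embedding. \emph{NeurIPS}, 2017.
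\bibitem{LL} J. Li and S. Liao. Nearly optimal algorithms with sublinear computational complexity for online kernel regression. \emph{ICML}, 2023.
\bibitem{RK} D. Rokhlin and G. Karapetyants. Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation. arXiv:2604.25021, 2026.
\bibitem{JAT} D. Janz, A. Akhavan and A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
\bibitem{Harrow} A. Harrow. The church of the symmetric subspace. arXiv:1308.6595, 2013.
\bibitem{Forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 65, 2002.
\bibitem{Donaldson} S. Donaldson. Some numerical results in complex differential geometry. \emph{Pure Appl. Math. Q.}, 5, 2009.
\bibitem{AP} B. Awerbuch and D. Peleg. Sparse partitions. \emph{FOCS}, 1990.
\bibitem{APS} Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
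\bibitem{BBKB} D. Calandriello, L. Carratino, A. Lazaric, M. Valko and L. Rosasco. Near-linear time Gaussian process optimization with adaptive batching and resparsification. \emph{ICML}, 2020.
\bibitem{Welling} M. Welling. Herding dynamical weights to learn. \emph{ICML}, 2009.
\bibitem{KU} K. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem{Miltersen} P. B. Miltersen. On the cell probe complexity of polynomial evaluation. \emph{Theoret. Comput. Sci.}, 143, 1995.
\bibitem{Larsen} K. G. Larsen. Higher cell probe lower bounds for evaluating polynomials. \emph{FOCS}, 2012.
\bibitem{Stroud} A. Stroud. \emph{Approximate Calculation of Multiple Integrals}. Prentice-Hall, 1971.
\bibitem{BG} Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.}, 7, 1973.
\bibitem{SHS} I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
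\bibitem{GHHKS} S. Ghosh, P. Harsha, S. Herdade, M. Kumar and R. Saptharishi. Fast numerical multivariate multipoint evaluation. arXiv:2304.01191, 2023.
\end{thebibliography}

\newpage
\begin{center}{\Large Supplementary material}\end{center}
\appendix

Appendix~\ref{app:notation} collects basic identities. Appendix~\ref{app:main} derives the regret bound from the statements of Sections~\ref{sec:background} and~\ref{sec:local}, which are proved in Appendices~\ref{app:background} and~\ref{app:local}. Appendix~\ref{app:lower} proves the lower bound. Appendix~\ref{app:impl} treats running time and rounding. Until then, arithmetic is exact.

\section{Notations and basic identities}\label{app:notation}

\paragraph{The measure $\mu_0$.}
For $\zeta$ as in \eqref{eq:schur}, the vector $(|\zeta_i|^2)_i$ is uniform on the simplex, and the phases are uniform and independent of it and of each other. Replace the law of $(|\zeta_i|^2)_i$ by a positive cubature rule exact in degree $M'$. The conical product of Gauss--Jacobi rules \cite{Stroud} is such a rule with at most $(M'+1)^d$ nodes. Replace each phase by a uniform $(M'+1)$-th root of unity. For $|\alpha|=|\alpha'|\le M'$, the mean of $\zeta^\alpha\bar\zeta^{\alpha'}$ is unchanged: it vanishes if $\alpha\ne\alpha'$, and otherwise the cubature is exact. Multiplying this law by $\la N$ gives \eqref{eq:mu0}.

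Since $G\succeq I$, we have $q\le1$ on the unit sphere. Hence, for admissible pairs,
\begin{equation}\label{eq:Clow}
C_j\succeq\frac{\la N}{N'}I\succeq\frac\la2I\qquad(0\le j\le J).
\end{equation}

\paragraph{The spaces $V_j$.}
Let $V_j$ be the space of functions $p/q^{j/2}$, where $p$ is a complex homogeneous polynomial of degree $M+jD$. Equip it with the norm $\|\cdot\|_\mu$ of $L^2(\mu)$. The coordinates of $z_j$ form an orthonormal basis. So $\kappa_j=\sum_i|f_i|^2$ for every orthonormal basis $(f_i)$ of $V_j$, and
\begin{equation}\label{eq:rk}
\kappa_j(\xi)=\max_{f\in V_j,\ \|f\|_\mu\le1}|f(\xi)|^2,\qquad\int\kappa_j\,d\mu=\dim V_j\le N'.
\end{equation}
Multiplication by a coordinate of $u$ maps $V_j$ into $V_{j+1}$.

\paragraph{Compressions.}
If $j_1+\dots+j_s=M'$, then $\Sym^{M'}$ is a subspace of $\Sym^{j_1}\otimes\dots\otimes\Sym^{j_s}$. For an operator $X$ on this product, let $X^\circ$ be its compression to $\Sym^{M'}$. Suppose that $X$ acts as $Y$ on one factor $\Sym^j$ and as the identity on the others. Two applications of \eqref{eq:schur} give
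\begin{equation}\label{eq:ptrace}
\tr X^\circ=N'\,\E\big[(\zeta^{\otimes j})^*Y\zeta^{\otimes j}\big]=\frac{N'}{N_j}\tr Y.
\end{equation}

\section{Main regret bound (statement and proof)}\label{app:main}

\begin{theorem}\label{thm:core}
Let $n$ be large and $L\le2^\ell$. All pairs $(\mu,G)$ used by Algorithm~\ref{alg} are admissible, the numbers of epochs and of balancing moves are $\pl$, and
\[
\sum_{t=1}^n(y_t-\hat y_t)^2-F_n\le(1+\eta)^4\Big(\log\det\frac{A_n}\la+\eta\Big).
\]
\end{theorem}

The regret bound of Theorem~\ref{thm:main} follows from this and Proposition~\ref{prop:poly}. The additive terms $O(\eta)$ are absorbed because $\log\det(I+K_{nn}/\la)\ge\log(1+n/\la)\ge\log2$.

\begin{proof}
For an epoch $e$, let $\omega_e\le\delta$ be the final value of $\omega$, and let $\chi_e$ be the value of $\kappa_t$ in its closing round.

\medskip\noindent\textbf{Part 1. Growth of the potential.}
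The atoms added at the end of epoch $e$ change $C_J$ into $C_J^{1/2}(I+Y)C_J^{1/2}$, where $Y\succeq0$ and $\tr Y=\omega_e+\chi_e$. Since $\det(I+Y)\ge1+\tr Y$, the potential increases by at least
\begin{equation}\label{eq:gain}
\log(1+\omega_e+\chi_e)=\log(1+\omega_e)+\log\Big(1+\frac{\chi_e}{1+\omega_e}\Big)\ge\frac{\omega_e+\log(1+\chi_e)}{1+\delta}.
\end{equation}
Balancing an admissible pair can only increase it further.

\medskip\noindent\textbf{Part 2. The measure tracks the data.}
At the start of an epoch, let $E=\bar A^{-1/2}(C_0-\bar A)\bar A^{-1/2}$. We prove by induction that at each such time the pair is admissible and
\begin{equation}\label{eq:track}
\|E\|_F^2\le16\delta\sum_{e\text{ completed}}\omega_e\le\frac{\eta^2}{2N'}.
\end{equation}
Initially $E=0$. Note that \eqref{eq:track} implies $\|E\|\le\eta$ and $\tr E\le\eta$, hence
\begin{equation}\label{eq:dom}
C_0\preceq(1+\eta)\bar A,\qquad\log\det C_0\le\log\det\bar A+\eta.
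\end{equation}

Assume the claim at the start of epoch $e$. For its ordinary rounds, put $X_t=\bar A^{-1/2}\phi_t\phi_t^\top\bar A^{-1/2}/\kappa_t$. By \eqref{eq:dom} and Proposition~\ref{prop:local}(a), $\|X_t\|_F\le2$. The score of round $t$ is $\tr(EX_t)$. If $s$ is the selected round, then
\[
\Delta:=\sum_{t\text{ ordinary}}\kappa_t(X_s-X_t)\qquad\text{satisfies}\qquad\tr(E\Delta)\le0,\quad\|\Delta\|_F\le4\omega_e.
\]
Take $\Delta=0$ if there is no ordinary round. The closing round contributes equally to $C_0$ and $\bar A$. The new error matrix is therefore $Z(E+\Delta)Z^\top$, where $Z=\bar A_{\rm new}^{-1/2}\bar A^{1/2}$ is a contraction. Its squared Frobenius norm is at most $\|E\|_F^2+16\delta\omega_e$. This proves the first inequality of \eqref{eq:track}.

By Part 1 and Proposition~\ref{prop:potential}(a), applied at the start of epoch $e$, we have $\sum_{e'<e}\omega_{e'}\le6N'\log n$. Since $N'\ge\ell^8(\log n)^2$,
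\[
16\delta\sum_{e'\le e}\omega_{e'}\le\frac{100\log n}{(N')^2}\le\frac{\eta^2}{2N'}.
\]
Finally, \eqref{eq:dom} for the new measure gives $\int\|\xi\|^{2M}d\mu=\tr C_0\le2(\la N+2n)\le\la n^3$. This completes the induction.

Consequently $\Psi$ stays in $[0,3N'\log n]$. Each balancing move gains at least $2$, and each epoch except the last gains at least $\log(1+\delta)$. So there are $\pl$ moves and epochs.

\medskip\noindent\textbf{Part 3. Regret in a block.}
Consider a block with rounds $\tau+1,\dots,\tau'$. Sums in this part range over these rounds. Let $p_t=\hat y_t-w^\top\phi_t$. We have
\[
F_{\tau'}-F_\tau=\min_v\Big\{v^\top A_\tau v+\sum_t(g_t+p_t-v^\top\phi_t)^2\Big\}.
\]
Bound each square from below by $g_t^2+2g_t(p_t-v^\top\phi_t)$ and minimize over $v$. Then use $A_\tau\succeq\bar A$, \eqref{eq:dom} and Proposition~\ref{prop:local}(a). This gives
\begin{align}
\sum_tg_t^2-(F_{\tau'}-F_\tau)&\le\Big\|A_\tau^{-1/2}\sum_tg_t\phi_t\Big\|^2-2\sum_tg_tp_t\notag\\
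&\le(1+\eta)\Big\|\sum_tg_t\psi_t\Big\|^2-2\sum_tg_tp_t.\label{eq:block}
\end{align}

For $s<t$, let $\cC$ be the home cluster of $c_t$. Put $k_{st}=\psi_s^\top\Pi_\cC\psi_t$ if $c_s\in\cC$, and $k_{st}=0$ otherwise. Then $S_t=\sum_{s<t}g_sk_{st}$. We claim that
\begin{equation}\label{eq:sparse}
|\psi_s^\top\psi_t-k_{st}|\le\varepsilon\sqrt{\kappa_s\kappa_t}.
\end{equation}
We use only that each $u_t$ is within angle $4\rho$ of $c_t$. If $c_s\notin\cC$, then $\angle(c_s,c_t)>9\rho$. So $\angle(u_s,u_t)>\rho$ and Proposition~\ref{prop:local}(b) applies. If $c_s\in\cC$, then both $u_s$ and $u_t$ are within angle $9(2\ell+1)\rho+4\rho\le\pi/4$ of $c(\cC)$. The difference in \eqref{eq:sparse} is then the inner product of $(I-\Pi_\cC)\psi_s$ and $(I-\Pi_\cC)\psi_t$, and Proposition~\ref{prop:local}(c) applies.

By \eqref{eq:sparse}, the Cauchy--Schwarz inequality and $\varepsilon L\le\eta$,
\[
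\Big\|\sum_tg_t\psi_t\Big\|^2\le\sum_t\kappa_tg_t^2+2\sum_tg_tS_t+\varepsilon\Big(\sum_t|g_t|\sqrt{\kappa_t}\Big)^2\le(1+\eta)\sum_t\kappa_tg_t^2+2\sum_tg_tS_t.
\]
The rule \eqref{eq:pred} says that $p_t=(1+\eta)S_t-(1+\eta)^2\kappa_t\hat y_t$. So the terms in $S_t$ cancel in \eqref{eq:block}. Since $g_t^2+2g_t\hat y_t=y_t^2-\hat y_t^2\le1$, we obtain
\begin{equation}\label{eq:ordinary}
\sum_tg_t^2-(F_{\tau'}-F_\tau)\le(1+\eta)^2\sum_t\kappa_t(g_t^2+2g_t\hat y_t)\le(1+\eta)^2\sum_t\kappa_t.
\end{equation}

\medskip\noindent\textbf{Part 4. Regret in a closing round.}
Let round $t$ close epoch $e$. Put $h=\phi_t^\top A_{t-1}^{-1}\phi_t$ and $p=\phi_t^\top A_{t-1}^{-1}b_{t-1}$. Then $\hat y_t=p/(1+h)$ and $F_t-F_{t-1}=(y_t-p)^2/(1+h)$. Also $h\le(1+\eta)\chi_e$, by \eqref{eq:dom} and Proposition~\ref{prop:local}(a). Therefore
\begin{equation}\label{eq:closing}
(y_t-\hat y_t)^2-(F_t-F_{t-1})=\frac{hy_t^2}{1+h}-\frac{hp^2}{(1+h)^2}\le\log(1+h)\le(1+\eta)\log(1+\chi_e).
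\end{equation}

\medskip\noindent\textbf{Conclusion.}
Sum \eqref{eq:ordinary} and \eqref{eq:closing}, and use \eqref{eq:gain}:
\[
\sum_{t=1}^n(y_t-\hat y_t)^2-F_n\le(1+\eta)^2\sum_e\big(\omega_e+\log(1+\chi_e)\big)\le(1+\eta)^3\,\Psi_{\rm final}.
\]
After round $n$ we have $\bar A=A_n$. Proposition~\ref{prop:potential}(a) and \eqref{eq:dom} then give $\Psi_{\rm final}\le(1+\eta)(\log\det(A_n/\la)+\eta)$.
\end{proof}

\section{Proofs of Section~\ref{sec:background} (polynomial features)}\label{app:background}

\subsection{Proof of Proposition~\ref{prop:poly}}
Let $Q_j$ be the positive semidefinite matrix with entries $e^{-(\|x_s\|^2+\|x_t\|^2)/2}(x_s^\top x_t)^j/j!$, and let $\tilde K=(\phi_s^\top\phi_t)_{s,t}$. The exponential series and the binomial formula give
\[
K_{nn}=\sum_{j\ge0}Q_j,\qquad\tilde K=(1+\eta)\sum_{j=0}^M\theta_jQ_j,\qquad\theta_j=\prod_{i<j}\Big(1-\frac iM\Big)\in[0,1].
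\]
For $j\le j_0:=\lceil\log n\rceil$, we have $\theta_j\ge1-j_0^2/M=1-1/m\ge1/(1+\eta)$. Moreover,
\[
\tr\sum_{j>j_0}Q_j\le\frac{nR^{2j_0+2}}{(j_0+1)!}\le n^{-3}
\]
for large $n$. Thus $K_{nn}-n^{-3}I\preceq\tilde K\preceq(1+\eta)K_{nn}$.

The upper bound and $\det(A_n/\la)=\det(I+\tilde K/\la)$ prove the second claim. The lower bound gives $K_{nn}+\la I\preceq(1+n^{-2})(\tilde K+\la I)$. With $Y=(y_1,\dots,y_n)^\top$, it follows that
\[
F_n=\la Y^\top(\tilde K+\la I)^{-1}Y\le(1+n^{-2})\,\la Y^\top(K_{nn}+\la I)^{-1}Y.
\]
The quantity $\la Y^\top(K_{nn}+\la I)^{-1}Y$ is the minimum over $\cH$ of the regularized loss, and it is at most $n$. This proves the first claim.\qed

\section{Proofs of Section~\ref{sec:local} (localization)}\label{app:local}

\subsection{Proof of Proposition~\ref{prop:local}}

\textbf{(a)} Let $f\in V_j$, and let $u_\alpha$ be the coordinates of $u^{\otimes i}$, where $i+j\le J$. Then $fu_\alpha\in V_{j+i}$ and $\sum_\alpha|u_\alpha|^2=1$. By \eqref{eq:rk},
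\[
|f|^2=\sum_\alpha|fu_\alpha|^2\le\kappa_{j+i}\sum_\alpha\|fu_\alpha\|_\mu^2=\kappa_{j+i}\|f\|_\mu^2.
\]
So $\kappa_j\le\kappa_{j+i}$. Since $\|\psi\|^2=\kappa_r$, the first assertion follows.

Now take $f=v^\top z_0$ for a real unit vector $v$, and $i=r$. Write $fu_\alpha=W_\alpha^\top z_r$. The vector $W=(W_\alpha)_\alpha$ satisfies $\|W\|^2=\|f\|_\mu^2=1$. At real points $\sum_\alpha u_\alpha^2=1$, so $f=\sum_\alpha u_\alpha W_\alpha^\top z_r=W^\top\psi$. Hence $v^\top\sum_ig_iz_0(\xi^{(i)})\le\|\sum_ig_i\psi(\xi^{(i)})\|$. Maximize over $v$.

\medskip\noindent\textbf{(b)} We have $\psi(\xi)^\top\psi(\xi')=(u(\xi)^\top u(\xi'))^r\,z_r(\xi)^\top z_r(\xi')$. Use $\cos^r\rho\le\varepsilon$ and $\kappa_r\le\kappa$.

\medskip\noindent\textbf{(c)} Consider the real positive semidefinite matrix
\[
T_c=\int|c^\top u|^{2r}\psi\psi^*\,d\mu.
\]
Let $e_1,\dots,e_s$ be real orthonormal eigenvectors with eigenvalues $\tau_i>8^{-r}$. The coordinates of $\psi$ belong to $V_{2r}$. So the functions $f_i=\tau_i^{-1/2}(c^\top u)^re_i^\top\psi$ belong to $V_{3r}=V_J$, and they are orthonormal. Let $U=\{|c^\top u|^2\ge1/16\}$. Then
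\[
\int_{U^c}|f_i|^2d\mu\le8^r16^{-r}\int\|\psi\|^2d\mu\le2^{-r}N'\le\frac12.
\]
Since $\sum_i|f_i|^2\le\kappa$, we deduce that
\[
\frac s2\le\int_U\kappa\,d\mu\le16\,c^\top\Sigma c\le48\beta.
\]

Let $\Pi_c$ project onto the eigenvectors with eigenvalue above $6^{-r}$. Its rank is at most $96\beta$, and $e^\top T_ce\le4^{-r}$ for every real unit vector $e$ in its kernel. Both facts remain true if $\Pi_c$ is computed from a symmetric matrix within $8^{-r}$ of $T_c$. Applying \eqref{eq:rk} to $(c^\top u)^re^\top\psi$ gives, at every point,
\[
|c^\top u|^{2r}|e^\top\psi|^2\le4^{-r}\kappa.
\]
If $\angle(u,c)\le\pi/4$, then $|c^\top u|^{2r}\ge2^{-r}$, so $|e^\top\psi|^2\le2^{-r}\kappa\le\varepsilon\kappa$. Maximize over $e$.\qed

\subsection{Proof of Proposition~\ref{prop:potential}}

The equality $\Psi(\mu_0,I)=0$ is \eqref{eq:mu0} with $j=M'$.

\medskip\noindent\textbf{(a)} Let $X=(G^{-1})^{\otimes J}\otimes C_0^{-1}$, acting on $(\Sym^D)^{\otimes J}\otimes\Sym^M$. Then $(\xi^{\otimes M'})^*X^\circ\xi^{\otimes M'}=q^J\kappa_0$. So $\tr(X^\circ C_J)=\int\kappa_0\,d\mu=N$. The arithmetic-geometric mean inequality gives
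\[
\log\det X^\circ+\log\det C_J\le N'\log(N/N').
\]
Let $(e_i)$ be an orthonormal eigenbasis of $X^\circ$. The operator $\log X$ is a sum of operators acting on single factors. By concavity of the logarithm and \eqref{eq:ptrace},
\[
\log\det X^\circ=\sum_i\log(e_i^*Xe_i)\ge\sum_ie_i^*(\log X)e_i=-J\nu\log\det G-\frac{N'}N\log\det C_0.
\]
Combining the two displays yields
\[
\Psi\le\frac{N'}N\log\det\frac{C_0}\la-(\beta-J\nu)\log\det G.
\]
We conclude using $\beta\ge J\nu$, $G\succeq I$ and $\tr C_0\le\la n^3$.

\medskip\noindent\textbf{A change of geometry.}
Suppose that $G$ is replaced by $\tilde G$, so that $q$ and $C_J$ become $\tilde q$ and $\tilde C_J$. Then
\[
C_J^{-1/2}\tilde C_JC_J^{-1/2}=\int(q/\tilde q)^Jz_Jz_J^*\,d\mu.
\]
For each unit eigenvector $e$ of this matrix, $|e^*z_J|^2d\mu$ is a probability measure. Apply Jensen's inequality to the logarithm of each eigenvalue and sum over an orthonormal eigenbasis. We get
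\begin{equation}\label{eq:jensen}
\Psi(\mu,\tilde G)-\Psi(\mu,G)\ge J\int\kappa\log\frac q{\tilde q}\,d\mu-\beta\log\frac{\det\tilde G}{\det G}.
\end{equation}

\medskip\noindent\textbf{(b)} Here $\det\tilde G=2\det G$ and $\tilde q/q=1-|c^\top u|^2/2$. By \eqref{eq:jensen}, the gain is at least $\frac J2c^\top\Sigma c-\beta\log2\ge2$.

\medskip\noindent\textbf{(c)} Let $s_i$ be the number of eigenvalues of $G$ above $n^{3i}$. We have $s_0\le N_D<2^\ell$ and $s_\ell\ge1$. So some $i<\ell$ satisfies $s_i\le2s_{i+1}$. Put $a=n^{3i}$ and $\tilde G=h_i(G)$. Then
\[
\det\tilde G\le2^{-s_{i+1}}\det G,\qquad\tilde G^{-1}\preceq2G^{-1},\qquad\tilde G^{-1}\preceq G^{-1}+\frac I{an^2}.
\]
Let $\Omega=\{\xi:q(\xi)\le\|\xi\|^{2D}/(an)\}$. We have $\tilde q\le2q$ on $\Omega$ and $\tilde q\le(1+1/n)q$ outside $\Omega$. We claim that
\begin{equation}\label{eq:deep}
\int_\Omega\kappa\,d\mu\le2m'\nu s_i+N'/n.
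\end{equation}
Granting this, \eqref{eq:jensen} shows that the gain is at least
\[
(\beta-4Jm'\nu)\,s_{i+1}\log2-2JN'/n\ge2.
\]

To prove \eqref{eq:deep}, let $Q$ project onto the eigenvectors of $G$ with eigenvalue at most $a$. On $\Omega$,
\[
\|Q\xi^{\otimes D}\|^2\le aq(\xi)\le\|\xi\|^{2D}/n.
\]
Let $H=(Q^{\otimes m'})^\circ$, so that $0\preceq H\preceq I$. The operator $I-Q^{\otimes m'}$ is bounded by the sum of the $m'$ operators acting as $I-Q$ on one factor. By \eqref{eq:ptrace}, $\tr(I-H)\le m'\nu s_i$. So the span $W$ of the eigenvectors of $H$ with eigenvalue at least $1/2$ has codimension at most $2m'\nu s_i$ in $\Sym^{M'}$.

For a unit vector $v\in W$, let $f_v=v^*\xi^{\otimes M'}/q^{J/2}\in V_J$. We have $vv^*\preceq2H$ and $q\ge\|\xi\|^{2D}/\|G\|$. Thus, on $\Omega$,
\[
|f_v|^2\le\frac{2\|Q\xi^{\otimes D}\|^{2m'}}{q^J}\le2n^{-m'}\|G\|^J\|\xi\|^{2M}.
\]
By \eqref{eq:Clow}, $\|f_v\|_\mu^2\ge\la/2$. Using admissibility and $\|G\|\le n^{3\ell+1}$, we obtain
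\[
\frac{\int_\Omega|f_v|^2d\mu}{\|f_v\|_\mu^2}\le4n^{3+(3\ell+1)J-m'}=4n^{3+9\ell^7-\ell^8}\le\frac1n.
\]
Take an orthonormal basis of the span of these $f_v$ and extend it to an orthonormal basis of $V_J$. Each of the first vectors contributes at most $1/n$ to $\int_\Omega\kappa\,d\mu$, and each of the others at most $1$. This proves \eqref{eq:deep}.\qed

\subsection{Proof of Lemma~\ref{lem:cover}}

\textbf{Number of centers.}
All vectors $u(\xi)^{\otimes r}$ lie in the image of $\Sym^{rD}$ under $(G^{-1/2})^{\otimes r}$, whose dimension is at most $N'$. Suppose that $N'+1$ centers had pairwise angles at least $\rho$. The Gram matrix of their $r$-th tensor powers would have unit diagonal and off-diagonal entries of modulus at most $\varepsilon<1/N'$. It would be invertible, a contradiction.

It remains to check that the list stays $\rho$-separated. Assume that it is so before a search. The tree then has depth at most $\ell$, and the leaf reached has at least $2^{-\ell}$ times the total weight. Let $\theta$ be its angle with $u$. If some center is within angle $\rho$ of $u$, then
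\[
\cos^{2r}\theta\ge2^{-\ell}\cos^{2r}\rho\ge\cos^{4r}\rho\ge\cos^{2r}(2\rho).
\]
Hence $\theta\le2\rho$ and the search succeeds. A new center is therefore at angle more than $\rho$ from all earlier ones.

\medskip\noindent\textbf{Clusters.}
We use ball growing as in \cite{AP}. Put $\Delta=9\rho$, and let $\mathcal B(c,s)$ be the set of centers within angle $s$ of $c$. A phase starts with the set $U$ of centers that have no home, and repeats the following until $U$ is empty. Pick $c\in U$ and the least $j\ge0$ such that
\[
|U\cap\mathcal B(c,(2j+2)\Delta)|\le2\,|U\cap\mathcal B(c,2j\Delta)|.
\]
Necessarily $j\le\ell$. Let $Y=U\cap\mathcal B(c,2j\Delta)$. The centers within angle $\Delta$ of $Y$ form a cluster $\cC$ with $c(\cC)=c$, which becomes the home of every member of $Y$. Then remove $\mathcal B(c,(2j+2)\Delta)$ from $U$.

Properties (ii) and (iii) are immediate. The sets $Y$ of one phase are more than $2\Delta$ apart, so the clusters of one phase are disjoint. Each phase gives a home to at least half of the centers that lack one. So there are at most $\ell+1$ phases, which proves (i).\qed

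\section{Proofs of Section~\ref{sec:lower} (lower bound)}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

The inputs are uniform on $\cQ=[-a,a]^d$, where $a=\min\{1,R/\sqrt d\}$. Write $|E|$ for the probability of $E\subset\cQ$. The inequality of Brudnyi and Ganzburg \cite{BG} states that, for a polynomial $p$ of degree at most $j$ and a measurable set $E\subset\cQ$ with $|E|>0$,
\begin{equation}\label{eq:remez}
\sup_\cQ|p|\le(4d/|E|)^j\sup_E|p|.
\end{equation}

\paragraph{A family of targets.}
Let $j=\lceil(\log n/\log\log n)^{1/(d+1)}\rceil$, so that $j^j=n^{o(1)}$. Let $\mathcal F$ consist of the functions $f=p(x)e^{-\|x\|^2/2}$, where $p=\sum_{|\alpha|\le j}p_\alpha x^\alpha$ and each $p_\alpha$ lies in $n^{-1/8}\{1,\dots,\lfloor n^{1/16}\rfloor\}$. The functions $x^\alpha e^{-\|x\|^2/2}/\sqrt{\alpha!}$ are orthonormal in $\cH$ \cite{SHS}. So $\|f\|^2\le N_j\,j!\,n^{-1/8}\le1$, and in particular $|f|\le1$.

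Markov's inequality for derivatives bounds each coefficient of a polynomial of degree at most $j$ by $(j^2/a)^j$ times its supremum on $\cQ$. Hence the polynomials of two distinct members of $\mathcal F$ satisfy
\begin{equation}\label{eq:sep}
\sup_\cQ|p-p'|\ge n^{-1/8-o(1)}.
\end{equation}

\paragraph{Freezing one round.}
Suppose that the expected number of reads is at most $n\tau$ for every $f\in\mathcal F$, with $\tau\ge1$. Draw $f$ uniformly from $\mathcal F$. Here $R_n(f)=\sum_t(\hat y_t-f(x_t))^2$. So some round $t$ has expected squared error at most $3n^{-1/2}$ and expected number of reads at most $3\tau$. The variable
\[
Z=\frac{(\hat y_t-f(x_t))^2}{3n^{-1/2}}+\frac{\text{number of reads in round }t}{3\tau}
\]
has mean at most $2$. Fix the random string so that this remains true. Then $\E[Z\mid f]\le4$ for at least half of the $f\in\mathcal F$. The input $x_t$ is independent of $f$ and of the past. So for each such $f$ there is a memory state in which, on average over $x_t$, the squared error is at most $12n^{-1/2}$ and the number of reads is at most $12\tau$.

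\paragraph{Transcripts.}
Let $T=\lceil24\tau\rceil$. A transcript $\pi$ is a list of at most $T$ pairs (address, content). Let $E_\pi$ be the set of inputs on which the forecaster, given these contents as answers, reads exactly these addresses and then predicts. We may assume that all writes take place after the prediction. The set $E_\pi$, and the prediction as a function on it, depend only on $\pi$.

Fix one of the above $f$ and its memory state. At most $(S+1)^T$ transcripts agree with this state. Their sets $E_\pi$ are disjoint and have total probability at least $1/2$. Those with $|E_\pi|\ge\theta:=(S+1)^{-T}/4$ have total probability at least $1/4$. On one of them the conditional mean squared error is at most $48n^{-1/2}$. Call its transcript $\pi(f)$.

\paragraph{Counting.}
If $jT\log(S+1)>(\log n)/16$, then $T=\Omega((\log n/\log\log n)^{d/(d+1)})$ and we are done. Assume the opposite, and suppose that $\pi(f)=\pi(f')=\pi$. The mean of $(f-f')^2$ on $E_\pi$ is then at most $192n^{-1/2}$. So $|f-f'|\le20n^{-1/4}$ on a set of probability at least $\theta/2$. By \eqref{eq:remez},
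\[
\sup_\cQ|p-p'|\le(32d)^j(S+1)^{jT}\cdot20e^{d/2}n^{-1/4}\le n^{-3/16+o(1)}.
\]
In view of \eqref{eq:sep}, $f=f'$. Thus $f\mapsto\pi(f)$ is injective on at least half of $\mathcal F$. There are $n^{O(T)}$ transcripts, while $|\mathcal F|=n^{\Omega(j^d)}$. Hence $T=\Omega(j^d)$, which is again the claimed bound.\qed

\section{Efficient implementation of LKAWV}\label{app:impl}

\subsection{Evaluating polynomials and accumulating moments}

The following lemma is the Chinese remaindering method of Kedlaya and Umans \cite{KU}, together with a version for sums. The method was adapted to approximate real evaluation in \cite{GHHKS}. We give a proof for our range of parameters.

\begin{lemma}\label{lem:KU}
Let $\Delta=\pl$ and $\log n\le P=\tO(\log n)$. The following tasks can be performed with error at most $2^{-P}$.
\begin{enumerate}[label=(\alph*),nosep]
\item Given a polynomial of degree at most $\Delta$ with coefficients bounded by $2^P$, preprocess it in time $\pl$, and then evaluate it at any $x\in[-1,1]^d$ in time $\tO(\log n)$.
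\item Given a stream of at most $2^\ell$ pairs $(x_t,\gamma_t)\in[-1,1]^d\times[-2^P,2^P]$, compute all sums $\sum_t\gamma_tx_t^\alpha$ with $|\alpha|\le\Delta$. The time is $\tO(\log n)$ per pair plus $\pl$ in total, and the memory is $\pl$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write exponents in base $\ell$ and introduce the variables $X_{ij}=(x^{(i)})^{\ell^j}$. There are $v=d\lceil\log_\ell(\Delta+1)\rceil\le\ell$ of them, and $\ell^v=\pl$. Each $x^\alpha$ becomes a monomial in $X$ with individual degrees below $\ell$ and total degree at most $\ell^2$. Round the $X_{ij}$, the coefficients and the $\gamma_t$ to $3P$ binary places. This changes the results by less than $2^{-P}$. After clearing denominators, we must compute integers of $O(\ell^2P)$ bits. Such an integer occupies $\tO(1)$ words. We use Chebyshev's bound that the product of the primes up to $y$ exceeds $2^y$ for large $y$, and is $2^{O(y)}$.

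(a) The desired integer is determined by its residues modulo the primes $p\le O(\ell^2P)$. For each $p$, reduce the coefficients and the arguments to $\{0,\dots,p-1\}$. Over the integers, the reduced polynomial takes at the reduced arguments a value at most $2^\ell p^{\ell^2+1}$. This is below $2^{\ell^3}$, because $\log p=O(\sqrt\ell)$. The value is therefore determined by its residues modulo the primes $p'\le\ell^3$.

For each pair $(p,p')$, tabulate the reduced polynomial on all of $(\mathbb Z/p'\mathbb Z)^v$. A table has at most $\ell^{3v}=\pl$ entries. A query reads one entry for each of the $\tO(\log n)$ pairs and performs the two levels of Chinese remaindering. With the reconstruction coefficients precomputed, this costs $\tO(1)$ word operations per pair.

(b) For each $(p,p')$, keep an array indexed by $(\mathbb Z/p'\mathbb Z)^v$, with entries modulo $p'$. Reduce the integer versions of $X_t$ and $\gamma_t$ modulo $p$ and then modulo $p'$. Add the reduced $\gamma_t$ to the entry indexed by the reduced $X_t$. At the end, for each monomial $X^e$, the array gives the residue modulo $p'$ of
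\[
\sum_t(\gamma_t\bmod p)(X_t\bmod p)^e\le2^\ell p^{\ell^2+1}.
\]
The two reconstructions then proceed as in (a).
\end{proof}

\subsection{Finite precision}

\paragraph{Dimensions.}
We have $\psi=\Lambda\xi^{\otimes(M+2rD)}/q^r$ for a real linear map $\Lambda$. The matrix $\Lambda^\top\Lambda$ has size $\pl$. It is obtained in time $\pl$ by expanding the following polynomial in $2d+2$ variables:
\[
\big((\xi^{\otimes D})^\top G^{-1}(\xi')^{\otimes D}\big)^r\;(\xi^{\otimes(M+rD)})^\top C_r^{-1}(\xi')^{\otimes(M+rD)}.
\]
Replacing $\Lambda$ by $(\Lambda^\top\Lambda)^{1/2}$ changes $\psi$ by an isometry. So all matrices have size $\pl$. By Theorem~\ref{thm:core}, all integrals are sums over $\pl$ atoms. The nodes and weights of $\mu_0$ are obtained from roots of Jacobi polynomials, in time polynomial in $M'$ and the precision.

\paragraph{Magnitudes.}
We have $I\preceq G\preceq n\Gamma I$. By \eqref{eq:Clow} and admissibility, $(\la/2)I\preceq C_j\preceq(n\Gamma)^J\la n^3I$. Therefore, for some $P_0=\tO(\log n)$, the eigenvalues of $G$, $C_j$, $A_t$ and $\Lambda^\top\Lambda$ lie in $[2^{-P_0},2^{P_0}]$. So do the values of $q$ and $\kappa$ at the data and at the atoms.

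The residuals are also bounded. Within a block, let $U_t=\sum_{s\le t}|g_s|\sqrt{\kappa_s}$. Since $|S_t|\le\sqrt{\kappa_t}\,U_{t-1}$ and $|w^\top\phi_t|\le2n$, we have $U_t\le(1+2\kappa_t)U_{t-1}+3n$. As $\sum_t\kappa_t\le1$ in a block, $|g_t|=O(nL)$.

\paragraph{Rounding.}
We store $G$, the weights of the real atoms and the predictions as dyadic numbers. We round $G$ upwards in the semidefinite order, so that $G\succeq I$ is preserved. The analysis is applied to these stored values and to the exact data. Thus errors do not propagate from one block to the next, except additively in $A_t$ and $b_t$.

All other quantities are recomputed from the stored values, by a bounded number of stages of sums, products, powers, matrix inverses and square roots. By the bounds above, a working precision of $\tO(\log n)$ bits makes all errors smaller than $2^{-P}$, for any prescribed $P=\tO(\log n)$.

The spectral steps need only a diagonalization of a symmetric matrix with small backward error. Jacobi's method provides one in time polynomial in the size and the precision. This is enough to find $c$ in Proposition~\ref{prop:potential}(b) when $\|\Sigma\|$ is near or above $2\beta$. It is enough to approximate $h_i(G)$, because $h_i$ is Lipschitz. It is also enough to obtain $\Pi_c$, as noted in the proof of Proposition~\ref{prop:local}(c).

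Every comparison has slack. The tests at $2\Gamma$, $2\beta$ and $3\rho$ need only be correct outside $[\Gamma,3\Gamma]$, $[\beta,3\beta]$ and $[2\rho,4\rho]$ respectively. The proof of Lemma~\ref{lem:cover} is unchanged if the descent loses a further factor $2$. The threshold $\delta$ may be perturbed by a factor $1+o(1)$, since \eqref{eq:dom} needs only $\|E\|_F^2\le\eta^2/N'$.

For $P=\tO(\log n)$ large enough, the remaining effect of rounding is an additive error of at most $n^{-2}$ in each gain of $\Psi$, each step of \eqref{eq:track}, and each use of \eqref{eq:ordinary} and \eqref{eq:closing}. So Theorem~\ref{thm:core} holds for the implemented algorithm with an extra term $O(1/n)$.

\subsection{Running time and memory}

An ordinary round needs $\kappa_t$, $w^\top\phi_t$, the numerator of the score, at most $2\ell$ tree weights, one squared inner product with a center, and at most $96\beta(\ell+1)$ coordinates of vectors $\Pi_\cC\psi_t$. Each of these $\tO(1)$ numbers has the form
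\[
\frac{a_t^i\,p(x_t)}{q\big((1,x_t/\sqrt M)\big)^j},\qquad i\in\{0,1,2\},\quad0\le j\le J.
\]
The polynomial $p$ belongs to a list of $\pl$ polynomials known when the block opens. We include $q((1,x/\sqrt M))$ in this list.

Each polynomial in the list is a linear form of norm $2^{\tO(\log n)}$ in $(1,x/\sqrt M)^{\otimes s}$, for some $s\le2M'\le4M$. The coordinates of this tensor are the monomials $(x/R)^\alpha$ multiplied by at most $(2R)^{|\alpha|}/\sqrt{\alpha!}=O(1)$. So Lemma~\ref{lem:KU}(a) applies in the variable $x/R$. The factor $a_t$ is computed from $\tO(\log n)$ terms of the exponential series.

Lemma~\ref{lem:KU}(b), with weights $a_t^2$ and $a_ty_t$, supplies $A_t$ and $b_t$ whenever a block ends. These are the only times at which they are needed. For the herding rule, only the best round of the epoch is kept. An ordinary round therefore takes time $\tO(\log n)$, apart from the opening of blocks.

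Ending a block, opening a block or an epoch, and playing a closing round each take time at most some $T_0=\pl$. This bound includes balancing and building all tables, and it is uniform over $L\le2^\ell$. Choose $L=\lceil T_0\rceil$. There are $\pl$ epochs, each with at most $N'$ failed searches. So there are at most $n/L+\pl$ blocks, and the total time is
\[
n\,\tO(\log n)+O\big((n/L+\pl)\,T_0\big)=n\log n\,(\log\log n)^{O(1)}.
\]
The memory holds $\mu$, the centers, the current matrices and the current tables, which take $\pl$ words. This completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
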